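# A short proof of the remaining time bound for early detection of dynamic cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy placement of sensors in a network becomes cheaper when the value of each candidate can be bounded in advance. For the dynamic susceptible-infected model with a finite horizon, Zhou et al. bounded the expected remaining time of a sensor by a sum of truncated matrix powers, by iterating a one-step inequality. We give a simpler proof, valid for all networks, infection probabilities, priors and sensor sets. The remaining time is written exactly in terms of a product of independent random matrices, and the bound follows by exchanging an expectation with a minimum. The exact formula also identifies the cases of equality. It gives short proofs that the remaining time is submodular and that computing the detection time is #P-hard, already for horizon 4. A direct reduction shows that optimal placement is NP-hard, already for horizon 2.

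## 1. Introduction

Diseases, computer viruses and rumors all travel along the links of a network, and the damage they do grows while they go unnoticed. An observer who can watch only a few nodes must choose them without knowing where the next cascade will start or which route it will take.

Zhou, Lu, Zhang, Li, Hu and Guo [14] formalized this choice as the *detection time minimization* (DTM) problem in a *dynamic susceptible-infected* (DSI) model. Their upper bound based greedy (UBG) algorithm and its accelerations are built on the following estimate [14, Theorem 5], which we regard as their main theorem. If $P$ is the matrix of infection probabilities, $\pi$ is the law of the initiator and $T$ is the horizon, then the expected time left after a sensor at $v$ detects the cascade satisfies

$$
R(\{v\})\le\sum_{u\in V}\pi(u)\sum_{t=0}^{T-1}\big((I+P)^t(u,v)\wedge1\big). \tag{1}
$$

Here $I$ is the identity matrix and $a\wedge b=\min\{a,b\}$. The observation behind this paper is that (1) becomes an identity if each factor $I+P$ is replaced by an independent random sample and the expectation is taken last.

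### 1.1. Related work

The proof of (1) in [14] adapts an earlier bound for the independent cascade model [13]. It conditions on the infected set, linearizes the probability of a new infection, and iterates the resulting inequality. For the susceptible-infected-susceptible model with uniform rates, the corresponding one-step inequality was obtained by linear programming [1], and then more directly by Azizan Ruhi, Thrampoulidis and Hassibi [2, Section II-A]. Their argument, with recovery switched off, has the same steps as that of [14]. These two are the simplest earlier derivations that we know.

Our tools come from other settings. Tossing all coins in advance is the method of Kempe, Kleinberg and Tardos [7] for proving submodularity, and Chen, Lu and Zhang [3] use it with one coin per edge and time step. Lentz, Selhorst and Sokolov [8] describe reachability in a temporal network by the product $\prod_t(I+A_t)$; random temporal networks are studied in [12]. Controlling an epidemic by the mean of a path count is also classical. See Griffeath [6] for the contact process, and Draief, Ganesh and Massoulié [4] for epidemics with removal.

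We claim none of these tools as new. Our point is that in the DSI model they combine into an exact formula, which makes the one-step inequality unnecessary.

### 1.2. Our contributions

- We prove (1), for arbitrary sensor sets, by an argument with a single inequality. The whole proof is Proposition 1 and Theorem 1, and it cites no other result.
- We determine when the bound is an equality.
- We read submodularity off the same formula. This gives the $1-1/e$ guarantee of UBG for the remaining time, provided that evaluations are exact and the initial bounds are valid.
- We shorten the proofs of the two hardness theorems of [14].

Section 2 fixes the model, and Section 3 contains the main proof. Section 4 treats the greedy algorithm, Section 5 treats hardness, and Section 6 concludes. The notation is collected in Table 1.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $G=(V,E)$, $N$ | directed network and its number of nodes |
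| $P$ | infection probability matrix ($IP$ in [14]) |
| $I$ | identity matrix ($E$ in [14]) |
| $\pi$ | law of the initiator, as a row vector |
| $T$ | horizon, a positive integer ($T_{\max}$ in [14]) |
| $J_t$ | nodes infected by the end of step $t$ |
| $D(S)$, $R(S)$ | expected detection time and remaining time |
| $M(u,S)$ | $\sum_{v\in S}M(u,v)$, for a matrix $M$ |

## 2. Problem formulation

### 2.1. Dynamic cascade model

Each arc $(w,v)$ of a finite directed graph $G=(V,E)$ carries a probability $P(w,v)\in[0,1]$, and $P(w,v)=0$ for all other pairs. At every step, each infected node $w$ tries to infect each uninfected out-neighbor $v$. The attempt succeeds with probability $P(w,v)$, independently of all other attempts. Infected nodes never recover.

We record the coins for step $t$, whether or not they are used, in a $0/1$ matrix $A_t$. Thus all the entries $A_t(w,v)$ are independent and $\mathbb E A_t=P$. The cascade started at $u$ is

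$$
J_0=\{u\},\qquad J_t=J_{t-1}\cup\{v: A_t(w,v)=1\text{ for some }w\in J_{t-1}\}. \tag{2}
$$

### 2.2. Detection time minimization problem

A sensor set $S\subseteq V$ detects this cascade at time

$$
\tau(u,S)=\inf\{t\ge0:J_t\cap S\ne\emptyset\}\wedge T,
$$

where $\inf\emptyset=\infty$. Averaging over the initiator and the coins gives

$$
D(S)=\sum_{u\in V}\pi(u)\,\mathbb E\,\tau(u,S),\qquad R(S)=T-D(S).
$$

Given a budget $1\le k\le N$, the DTM problem asks for a set of $k$ nodes that minimizes $D$, or equivalently maximizes $R$.

## 3. Upper bound of the remaining time

### 3.1. Preparations

Put $W_0=I$ and

$$
W_t=(I+A_1)(I+A_2)\cdots(I+A_t).
$$

**Proposition 1.** *For every $S\subseteq V$,*

$$
R(S)=\sum_{u\in V}\pi(u)\sum_{t=0}^{T-1}\mathbb E\big[W_t(u,S)\wedge1\big]. \tag{3}
$$

**Proof.** Multiplying a nonnegative row vector by $I+A_t$ changes its support exactly by rule (2). So row $u$ of $W_t$ has support $J_t$. Its entries are integers, and hence $W_t(u,S)\wedge1$ is the indicator that $J_t$ meets $S$. Among the times $0\le t<T$, this indicator equals $1$ exactly when $t\ge\tau(u,S)$, so its sum over these times is $T-\tau(u,S)$. Take expectations and average over $u$. □

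### 3.2. The upper bound of $R(S)$

**Theorem 1.** *For every network, every $P$, $\pi$ and $T$, and every $S\subseteq V$,*

$$
R(S)\le\sum_{u\in V}\pi(u)\sum_{t=0}^{T-1}\big((I+P)^t(u,S)\wedge1\big). \tag{4}
$$

*The case $S=\{v\}$ is (1).*

**Proof.** The factors of $W_t$ are independent, so $\mathbb E W_t=(I+P)^t$. Apply $\mathbb E[Z\wedge1]\le(\mathbb EZ)\wedge1$, which holds because $Z\wedge1\le Z$ and $Z\wedge 1\le1$, to each term of (3). □

To compare the proofs, note that the summation over time is common to both: it is Proposition 2 of [14]. The earlier proof then needs five more steps:

1. Compute the conditional infection probability given $J_{t-1}$.
2. Discard the indicator that the target is still uninfected.
3. Apply $1-\prod_i(1-x_i)\le\sum_ix_i$.
4. Iterate the resulting vector inequality.
5. Truncate at $1$.

Here these steps are replaced by the remark on supports and the two lines above. There is no conditioning, no product inequality, and no estimate to carry from one time to the next.

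Since only one inequality was used, its equality cases are those of the theorem.

**Corollary 1.** *Equality holds in (4) if and only if, for each $t<T$ and each $u$ with $\pi(u)>0$, either $W_t(u,S)\le1$ almost surely or $W_t(u,S)\ge1$ almost surely. In particular, equality holds when all infection probabilities are $0$ or $1$.*

**Proof.** We have $\mathbb E[Z\wedge1]=(\mathbb EZ)\wedge1$ exactly when $\mathbb E[Z\wedge1]$ equals $\mathbb EZ$ or $1$. The first case means $Z\le1$ almost surely, and the second means $Z\ge1$ almost surely. If all probabilities are $0$ or $1$, then $W_t$ is deterministic. □

### 3.3. The calculation of the upper bound

**Example 1.** Let $G$ be a single arc $(a,b)$ of probability $p$, with initiator $a$. Then $W_t(a,b)$ counts the successful coins on this arc up to time $t$, so it is binomial with parameters $t$ and $p$. Eqs. (3) and (4) read

$$
R(\{b\})=\sum_{t=0}^{T-1}\big(1-(1-p)^t\big)\le\sum_{t=0}^{T-1}(tp\wedge1).
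$$

On large networks one can avoid matrix powers. Moving the average over $u$ inside the minimum as well gives the weaker bound

$$
R(\{v\})\le\beta(v):=\sum_{t=0}^{T-1}\big([\pi(I+P)^t]_v\wedge1\big). \tag{5}
$$

All $N$ values $\beta(v)$ are obtained from $T-1$ sparse vector-matrix products, in $O(T(N+|E|))$ arithmetic operations.

## 4. Submodularity and upper bound based greedy

**Theorem 2** ([14, Theorem 4]). *We have $R(\emptyset)=0$, and $R$ is monotone and submodular. That is, for $S\subseteq S'\subseteq V$ and $v\notin S'$,*

$$
R(S\cup\{v\})-R(S)\ \ge\ R(S'\cup\{v\})-R(S')\ \ge\ 0 .
$$

**Proof.** Every term of (3) vanishes at $S=\emptyset$. Adding $v$ to $S$ raises $W_t(u,S)\wedge1$ by $1$ if $W_t(u,v)>0=W_t(u,S)$, and leaves it unchanged otherwise. If this condition holds for $S'$, it holds for $S$. □

UBG is the lazy greedy algorithm of [9], started from precomputed bounds. It keeps a key $\delta_v$ for each node, begins with $S=\emptyset$, and runs $k$ rounds. Within a round it repeatedly takes a node $v\notin S$ of largest key. If that key has not been refreshed in this round, it is replaced by $R(S\cup\{v\})-R(S)$. Otherwise $v$ joins $S$ and the round ends.

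We use the theorem of Nemhauser, Wolsey and Fisher [10]. For a monotone submodular $f$ with $f(\emptyset)=0$, adding an element of largest marginal gain $k$ times yields a set of value at least $(1-1/e)\max_{|S|=k}f(S)$.

**Corollary 2.** *Suppose that $R$ is evaluated exactly and that the keys are initialized by the bounds (1) or (5). Then the output $S$ of UBG satisfies $R(S)\ge(1-1/e)\max_{|S'|=k}R(S')$.*

**Proof.** Initially each key is at least the marginal gain of its node. Refreshing a key preserves this, and so does enlarging $S$, by Theorem 2. A selected node has gain equal to the largest key, so its gain is largest. Now apply [10]. □

The hypothesis on the keys matters. Algorithm 2 of [14] starts from $T\pi\big(I+\frac{T-1}{2}P\big)$, introduced there as an approximation for small probabilities. This vector need not be an upper bound. On the path $a\to b\to c$ with both probabilities $p>0$, initiator $a$ and $T=3$, it gives $c$ the key $0$, whereas $R(\{c\})=p^2$. Corollary 2 therefore does not cover that initialization, and (5) is a valid substitute.

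## 5. #P-hardness and NP-hardness

In this section all probabilities in the input are rational. We reduce from two standard problems. Counting the independent sets of a bipartite graph is #P-complete [11]. Deciding whether a graph has a dominating set of size $k$, meaning a set that contains a neighbor of every vertex outside it, is NP-complete [5].

The first reduction uses the network of [14, Section 8.2] and, up to complementation, the same counting problem. Eq. (3) lets us bypass the intermediate problem on shortest paths with geometric weights, and one evaluation of $D$ suffices.

**Theorem 3** ([14, Theorem 1]). *Computing $D(S)$ exactly is #P-hard, even for a fixed initiator, one sensor and $T=4$.*

**Proof.** Let $H$ be a bipartite graph with sides $X$ and $Y$, with $n$ vertices and $i(H)$ independent sets. Direct its edges from $X$ to $Y$ and give them probability $1$. Add an initiator $s$ and a sensor $z$, with arcs $(s,x)$ for $x\in X$ and $(y,z)$ for $y\in Y$, each of probability $1/2$. The set

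$$
U=\{x\in X:A_1(s,x)=1\}\cup\{y\in Y:A_3(y,z)=1\}
$$

is a uniformly random subset of $X\cup Y$. Every walk from $s$ to $z$ has three arcs. Hence $W_t(s,z)=0$ for $t\le2$, and $W_3(s,z)=(A_1A_2A_3)(s,z)$ is the number of edges of $H$ inside $U$. By (3), $R(\{z\})$ is the probability that $U$ is not independent. Therefore

$$
D(\{z\})=3+i(H)/2^n,
$$

which determines $i(H)$. □

The second reduction needs no auxiliary graph.

**Theorem 4** ([14, Theorem 3]). *The DTM problem is NP-hard, even for $T=2$, a uniform prior, and probability $1$ on every arc.*

**Proof.** Given an undirected graph on $N$ vertices, regard each edge as two opposite arcs. Then $\tau(u,S)$ is $0$ if $u\in S$, is $1$ if $u\notin S$ has a neighbor in $S$, and is $2$ otherwise. For $|S|=k$ this gives $D(S)\ge(N-k)/N$, with equality exactly when $S$ is dominating. So an optimal sensor set is dominating if and only if a dominating set of size $k$ exists. □

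## 6. Conclusions and further works

The upper bound, the submodularity and the #P-hardness established in [14] all follow in a few lines from the identity (3). The snapshot simulation and the two heuristic accelerations of [14] are not needed for these results, and we have not revisited them.

By Corollary 1, the slack in (4) comes entirely from counts $W_t(u,S)$ that can be zero and can also be at least two. A natural question is whether second moments of these counts give a sharper bound that is still cheap to compute on large networks.
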